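\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Sharp latency asymptotics for replicated fragments under nonadaptive scheduling or low-overlap storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each fragment of a file is replicated on $R$ of $B$ exponential servers of rate $\mu$, and each server holds $K$ fragments.
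Jinan, Badita, Sarvepalli, and Parag asked which storage scheme and scheduling policy deliver the file fastest.
They gave a universal bound, and proposed projective planes with heuristic schedulers.
Let $m=B/R\to\infty$.
We prove that the mean download time is at least
$\frac{1}{R\mu}\big[\ln\big(m\frac{e^K-1}{e-1}\big)+\gamma-o(1)\big]$, where $\gamma$ is Euler's constant,
whenever the policy is nonadaptive or any two fragments share only $o(R)$ servers.
Under the same hypothesis we bound the mean number of useful servers.
Both bounds are attained, up to their error terms, by layered storage when $K$ is fixed and $R\to\infty$, and by all projective planes of growing order.
In particular, the best adaptive policy on a plane of order $q$ takes mean time
$\frac1\mu\big[1+\frac1q(\ln q+\gamma-\ln(e-1)+o(1))\big]$, and one fixed order of the fragments achieves the same.
For adaptive policies with unrestricted overlaps we prove a weaker bound, which still improves the known one for every $K\ge2$.
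\end{abstract}

\section{Introduction}
Distributed storage systems keep several copies of their data, and a client can exploit the copies by reading from many servers at once.
Under replication, this parallelism fades towards the end of a download, since a server whose fragments have all been received has nothing left to send.
How soon this happens depends on where the copies are stored, and on the order in which each server offers them.

Jinan, Badita, Sarvepalli, and Parag~\cite{JBSP} posed the resulting optimization problem.
Each of $V$ fragments is stored on $R$ of $B$ servers, and each server stores $K$ fragments.
They observed that at most $\min\{B,jR\}$ servers are useful when $j$ fragments remain.
They proposed storing the fragments according to a projective plane, expressed optimal scheduling as a Markov decision problem (MDP) with exponentially many states, and evaluated several heuristics by simulation.
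A gap remains between their bound and their simulations.
It could be due to the bound, to the planes, or to the schedulers.

We show that the bound is asymptotically loose, replace it by a sharp one for two wide classes of systems, and prove that projective planes meet the new bound without adaptivity.
The answer has a simple description.
Let $m=B/R$, and call a set of fragments a \emph{layer} if every server stores exactly one of them.
Suppose that the file consists of $K$ layers, which all servers visit in the same order.
A fragment that is offered a Poisson number of service completions with mean $w$ uses $1-e^{-w}$ of them on average, and passes
\[
f(w)=w-1+e^{-w}
\]
on to the next layer.
This suggests that $m(K-t+f_K(t))$ fragments remain at time $t/(R\mu)$, where $f_K$ is the $K$th iterate of $f$.
\emph{We prove that no storage scheme, under any nonadaptive policy, leaves fewer fragments on average.}

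\subsection{Related work}
Download latency of coded and replicated storage is analysed in~\cite{JLS,BPC}, and the ordering of redundant tasks on slow workers in~\cite{AG}.
The closest work is~\cite{JBSP}, from which we take the model, the objective, and the use of projective planes.
Its \emph{pushback} heuristic postpones the points of one line of the plane.
Our schedule can be viewed as an iterated form of that idea.

By memorylessness, a download is an online bipartite matching with i.i.d.\ arrivals~\cite{FMMM}, in which the graph is ours to design.
Greedy matching has been analysed on given random graphs~\cite{MJ,NPS}, as has the coupon collector who keeps one of several uniformly random coupons~\cite{XT}.
Our lower bounds instead range over all graphs in which every fragment has degree $R$.

Layered storage is the counterpart of multilevel hashing~\cite{BK} and of V\"ocking's asymmetric allocation~\cite{Voc}.
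The iteration of $f$ is the familiar mean-field description of such tables, and we claim no novelty for it.
Kanizo, Hay, and Keslassy~\cite{KHK} relate overflow to the number of memory accesses, and find that geometrically decreasing subtables are best for multilevel tables.
Geometric subtables also underlie~\cite{FKK}.
They correspond to unequal replication factors, which the present model excludes.

Our proofs borrow three ideas.
The constraints in Theorem~\ref{thm:ext} have the form of Border's inequalities~\cite{Bor}.
Lemma~\ref{lem:pin} adapts the technique of removing correlations by conditioning on a few variables~\cite{Mon,RT,BH}.
Lemma~\ref{lem:fill} is an instance of the argument of Crandall and Tartar~\cite{CT}.

\subsection{Main contributions}
\begin{compactenum}[i)]
\item For every storage scheme and nonadaptive policy, we bound the mean number of remaining fragments at every time, with no error term (Theorem~\ref{thm:non}).
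\item As $m\to\infty$, we bound the mean download time and the mean number of useful servers, provided that the policy is nonadaptive or the overlaps are $o(R)$ (Theorem~\ref{thm:conv}).
\item For fixed $K$, we show that every layered scheme with overlaps $o(R)$ asymptotically attains both bounds (Theorem~\ref{thm:layer}).
\item For projective planes of growing order, we find the asymptotic value of the MDP of~\cite{JBSP}, and attain it with a nonadaptive policy (Theorem~\ref{thm:plane}).
\item For $K\ge2$ and $m\to\infty$, we show that every scheme and policy loses at least $9/8-o(1)$ times as many useful servers as the bound of~\cite{JBSP} requires (Proposition~\ref{prop:all}). We do not claim that this factor is sharp.
\end{compactenum}

\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:prob} give the model and the problem.
Section~\ref{sec:bounds} proves a deterministic inequality, which Section~\ref{sec:sched} applies to scheduling policies.
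Section~\ref{sec:place} contains the matching constructions.
Section~\ref{sec:num} compares the formulas with published simulations, and Section~\ref{sec:conc} concludes.

\emph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $H_n=\sum_{j\le n}1/j$.
Entropy and mutual information, in nats, are denoted by $\mathsf H$ and $\mathsf I$.

\section{System model}\label{sec:model}

\subsection{Storage model}
A \emph{storage scheme} assigns to each fragment $v\in[V]$ an \emph{occupancy set} $\Phi_v\subseteq[B]$ of exactly $R$ servers.
Server $b$ holds the set $S_b\triangleq\{v:b\in\Phi_v\}$.
We put
\[
m\triangleq B/R,\qquad \lambda\triangleq\max\Big\{1,\ \max_{v\ne v'}|\Phi_v\cap\Phi_{v'}|\Big\}.
\]
As in~\cite{JBSP}, the scheme is \emph{completely utilizing} if $|S_b|=K$ for all $b$, in which case $V=Km$.
We also need schemes with unequal $|S_b|$, because they describe what is left midway through a download.

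\begin{defn}
A sequence of schemes has \emph{low overlap} if $\lambda/R\to0$.
A scheme is \emph{layered} if $[V]$ splits into $K$ layers, such that the occupancy sets in each layer partition $[B]$.
\end{defn}

\subsection{Fragment download time model}
Service times are independent and exponential with rate $\mu$, and cancellation is free.
Except where $\mu$ is displayed, we choose the unit of time so that $\mu=1/R$.
If a fraction $r_v(t)$ of $\Phi_v$ is working on $v$, then $v$ is downloaded with intensity $r_v(t)\le1$, and $\sum_v r_v(t)\le m$.

We use two equivalent constructions.
In the first, each server has an independent Poisson clock of rate $1/R$, and delivers its current fragment at each ring.
In the second, the fragments have independent unit exponential variables $\xi_v$, and $v$ is delivered once the servers have spent total time $R\xi_v$ on it.

\subsection{Download sequence and scheduling}
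A server is \emph{useful} while it holds a fragment that has not been downloaded.
All policies are \emph{work-conserving}, meaning that every useful server works on such a fragment.
An \emph{adaptive} policy may choose the fragment using the whole past.
Under a \emph{nonadaptive} policy, server $b$ has a fixed order on $S_b$ and works on its first remaining fragment.

Let $T_v$ be the time at which $v$ is downloaded, $D_V\triangleq\max_vT_v$ the file download time, and $X(t)\triangleq\sum_v\ind{T_v>t}$.
Let $N_j$ be the number of useful servers when $j$ fragments remain, and $a(t)$ the fraction of servers that are useful at time $t$.

\section{Problem formulation}\label{sec:prob}
The time spent with $j$ remaining fragments has conditional mean $R/N_j$.
Hence, for bounded $\phi$ with $\phi(0)=0$,
\begin{equation}\label{eq:sojourn}
\E D_V=\sum_{j=1}^V\E\frac R{N_j},\qquad
\E\int_0^\infty\phi(a(t))\,dt=\sum_{j=1}^V\E\Big[\frac R{N_j}\,\phi\Big(\frac{N_j}B\Big)\Big].
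\end{equation}

\begin{defn}
The \emph{deficit} and the \emph{excess latency} of a completely utilizing scheme under a policy are
\[
\Delta\triangleq\frac1{Bm}\sum_{j=1}^V\E[B-N_j]=\E\int_0^\infty a(1-a)\,dt,
\qquad
\Lambda\triangleq R\mu\,\E D_V-K-\ln m-\gamma .
\]
\end{defn}

The objective of~\cite[Problem 1]{JBSP}, divided by $B$, is $\frac1{BV}\sum_j\E N_j=1-\Delta/K$.
It serves there as a tractable substitute for $\E D_V$.
We treat both quantities.

\begin{prob}
Find the smallest limiting values of $\Delta$ and $\Lambda$ as $m\to\infty$, and schemes and policies that attain them.
\end{prob}

\begin{rem}\label{rem:old}
The bound $N_j\le\min\{B,jR\}$ of~\cite[Theorem 6]{JBSP} gives $\Delta\ge\frac12-o(1)$ and $\Lambda\ge-1-o(1)$.
\end{rem}

\section{Performance bounds}\label{sec:bounds}

\subsection{A bound for all schemes and policies}
The bound in Remark~\ref{rem:old} ignores that a server with one remaining fragment has no choice of what to serve.

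\begin{prop}\label{prop:all}
For completely utilizing schemes with $K\ge2$ and $m\to\infty$, and any policies, $\liminf\Delta\ge9/16$.
\end{prop}
\begin{IEEEproof}
When $j$ fragments remain, let $n_v$ count the servers whose only remaining fragment is $v$.
Counting replicas gives $\sum_vn_v\ge2N_j-jR$.
Fragment $v$ is the next download with probability at least $n_v/N_j$, and then $n_v$ servers cease to be useful.
So the conditional mean of $N_j-N_{j-1}$ is at least
\[
\frac{\sum_vn_v^2}{N_j}\ge\frac{(2N_j-jR)_+^2}{jN_j}\ge\frac{3N_j}j-2R.
\]
The last step is $(N_j-jR)^2\ge0$ if $2N_j\ge jR$, and otherwise its right side is negative.
Thus $O_j\triangleq jR-N_j\ge0$ satisfies $\E O_{j-1}\ge(1-3/j)\E O_j$.
Let $J=\lfloor3m/2\rfloor$.
Since $O_J\ge JR-B$, we get $\E O_j\ge(JR-B)\binom j3/\binom J3$ for $j\le J$.
Therefore
\[
Bm\Delta\ge JB-\tfrac12RJ(J+1)+\tfrac14(JR-B)(J+1)=Bm\big(\tfrac32-\tfrac98+\tfrac3{16}+o(1)\big),
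\]
as claimed.
\end{IEEEproof}

\subsection{The layered profile}
Let $f(w)=w-1+e^{-w}$ for $w\ge0$, and $f(w)=0$ for $w<0$.
Let $f_k$ be its $k$th iterate, with $f_0(t)=t$.
For $t\ge0$, define
\[
x_k(t)\triangleq k-t+f_k(t)=\sum_{i=0}^{k-1}e^{-f_i(t)} .
\]
As $k$ grows, the iterates approach translates of a single function.

\begin{lem}\label{lem:wave}
The sequence $f_k(s+k)$ increases to a limit $u(s)$, which is a twice continuously differentiable, convex, increasing bijection from $\R$ to $(0,\infty)$.
Put $p\triangleq u'$ and $\zeta\triangleq1-e^{-u}$.
\begin{compactenum}[(a)]
\item We have $u(s-1)=f(u(s))$ and $p(s-1)=\zeta(s)p(s)$. Moreover $p'>0$, and $p$ maps $\R$ onto $(0,1)$.
\item We have $1-p(s)\le e^{-s}/(e-1)$, and $u(s)-s\to0$ as $s\to\infty$.
\item We have $\int_\R|f_k'(s+k)-p(s)|\,ds\to0$ as $k\to\infty$.
\item The function $\rho\triangleq p'/p^2$ is log-convex.
\end{compactenum}
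\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:wave}.
\end{IEEEproof}

The constants in our results are
\begin{equation}\label{eq:const}
\Delta_k\triangleq\int_0^\infty f_k'(1-f_k')\,dt,\qquad
\Lambda_k\triangleq\ln\frac{1-e^{-k}}{e-1}.
\end{equation}
Their limits are $\Delta_\infty\triangleq\int_\R p(1-p)\,ds$, by part (c), and $\Lambda_\infty\triangleq-\ln(e-1)$.
Note that $\Delta_1=\frac12$ and $\Lambda_1=-1$ are the constants of Remark~\ref{rem:old}.

\subsection{An extremal inequality}
The following theorem is deterministic.
In its applications, $\pi_{bv}(t)$ is the probability that $b$ works on $v$ at time $t$, and $z_v(t)$ is the probability that $v$ has been downloaded.

\begin{thm}\label{thm:ext}
Consider a storage scheme with $V\ge Lm$, where $L\in\N$, and let $\tau>0$.
Let $\pi_{bv}$ and $\delta_b$ be bounded, measurable, nonnegative functions on $[0,\tau]$, and put
\[
z_v(t)\triangleq\frac1R\int_0^t\sum_{b\in\Phi_v}\pi_{bv},\qquad y_v\triangleq1-z_v .
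\]
Suppose that $y_v(\tau)>0$ for all $v$, and that at all times
\begin{equation}\label{eq:border}
\sum_{v\in A}\pi_{bv}\le1-\prod_{v\in A}z_v+\delta_b\qquad\text{for all }b\in[B],\ A\subseteq S_b .
\end{equation}
Then
\[
\sum_vy_v(\tau)\ge m\,x_L(\tau)-\frac1R\sum_b\int_0^\tau\delta_b\,dt .
\]
\end{thm}
\begin{IEEEproof}
We build a potential that grows fastest when $y_v=e^{-f_{k-1}}$ on the $k$th of $L$ layers.
Change time by $t=u(s)$, where $s\le\sigma\triangleq u^{-1}(\tau)$.
Define
\[
p_*\triangleq p(\sigma-L),\qquad \omega(\theta)\triangleq\Big(1-\frac{p_*}{p(\sigma-\theta)}\Big)_+ .
\]
The weight $\omega$ is continuous and nonincreasing, takes values in $[0,1)$, and vanishes for $\theta\ge L$.

\emph{Step 1: a convex function.}
For fixed $s\le\sigma$, define $Q$ on $[0,1)$ by $Q(0)=0$ and
\[
Q(p(s-\theta))=\int_\theta^\infty\omega(\eta)\,p'(s-\eta)\,d\eta .
\]
Then $Q$ vanishes near zero, and $Q'$ is locally Lipschitz.
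At $g=p(s-\theta)$ we have $Q'(g)=\omega(\theta)$ and, for $\theta\ne L$,
\[
g^2Q''(g)=p_*\,\frac{\rho(\sigma-\theta)}{\rho(s-\theta)}\,\ind{\theta<L}.
\]
Since $s\le\sigma$, Lemma~\ref{lem:wave}(d) shows that this is nonincreasing in $\theta$, and hence nondecreasing in $g$.
So $Q''(g)\ge z^2Q''(zg)$ almost everywhere for $z\in[0,1]$, and
\[
\Gamma_v(g)\triangleq Q(g)-Q(z_vg)\quad\text{is convex in }g .
\]

\emph{Step 2: the potential of a fragment.}
Define $\theta_v=\theta_v(s)$ by $z_v=\zeta(s-\theta_v)$, and let
\[
g_v\triangleq p(s-\theta_v),\qquad J_v(s)\triangleq\int_{\theta_v}^{\theta_v+1}\omega(\eta)\,p(s-\eta)\,d\eta .
\]
If $z_v=0$, we take $\theta_v=\infty$ and $g_v=J_v=0$.
The function $J_v$ is locally Lipschitz, as it depends on $\theta_v$ only through $\min\{\theta_v,L\}$.
Lemma~\ref{lem:wave}(a) gives
\begin{equation}\label{eq:mass}
z_vg_v=p(s-\theta_v-1),\qquad \int_{\theta_v}^{\theta_v+1}p(s-\eta)\,d\eta=z_v .
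\end{equation}
Thus $\Gamma_v'(g_v)=\omega(\theta_v)-z_v\omega(\theta_v+1)$ and, where $\theta_v$ is finite, $J_v'=\Gamma_v(g_v)-\theta_v'g_v\Gamma_v'(g_v)$.
Differentiating $-\ln y_v=u(s-\theta_v)$ gives $g_v(1-\theta_v')=\frac{p(s)}{Ry_v}\sum_{b}\pi_{bv}$.
Hence, for almost every $s$,
\begin{equation}\label{eq:dJ}
J_v'=\frac1R\sum_{b\in\Phi_v}\Big[\Gamma_v(g_v)+\Gamma_v'(g_v)\Big(\frac{p(s)\pi_{bv}}{y_v}-g_v\Big)\Big].
\end{equation}
Both sides vanish where $\theta_v>L$, including $\theta_v=\infty$.

We claim that $\kappa_v\triangleq\Gamma_v'(g_v)/y_v$ lies in $[0,1]$.
It is nonnegative because $\omega$ is nonincreasing, and it is zero if $\theta_v\ge L$.
If $\theta_v<L$, then
\[
z_v\big(1-\omega(\theta_v+1)\big)\le\frac{\zeta(\sigma-\theta_v)\,p_*}{p(\sigma-\theta_v-1)}=1-\omega(\theta_v),
\]
which rearranges to $\kappa_v\le1$.

\emph{Step 3: the contribution of a server.}
Fix $b$, and label $S_b$ as $1,\dots,d$ so that $\kappa_1\ge\dots\ge\kappa_d$.
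Summation by parts, with \eqref{eq:border} applied to the sets $[i]$, gives
\[
\sum_i\kappa_i\pi_{bi}\le\sum_i\kappa_iy_i\prod_{j<i}z_j+\delta_b .
\]
Put $h_i=p(s)\prod_{j<i}z_j$.
The sum of the brackets in \eqref{eq:dJ} that belong to $b$ is therefore at most
\begin{align*}
\sum_i\big[\Gamma_i(g_i)+\Gamma_i'(g_i)(h_i-g_i)\big]+p(s)\delta_b
&\le\sum_i\Gamma_i(h_i)+p(s)\delta_b\\
&\le Q(p(s))+p(s)\delta_b .
\end{align*}
Here we used convexity, the telescoping form $\Gamma_i(h_i)=Q(h_i)-Q(h_{i+1})$, and $Q\ge0$.

\emph{Step 4: integration.}
Summing over the servers,
\[
\sum_vJ_v'(s)\le m\int_0^L\omega(\eta)\,p'(s-\eta)\,d\eta+\frac{p(s)}R\sum_b\delta_b .
\]
By \eqref{eq:mass}, $0\le J_v\le z_v\to0$ as $s\to-\infty$.
Since $\omega(\eta)p(\sigma-\eta)=(p(\sigma-\eta)-p_*)_+$, Eq.~\eqref{eq:mass} also gives $J_v(\sigma)\ge z_v(\tau)-p_*$.
We integrate over $s\le\sigma$ and use $u(\sigma-L)=f_L(\tau)$, to get
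\[
V-\sum_vy_v(\tau)-Vp_*\le m\big(\tau-f_L(\tau)-Lp_*\big)+\frac1R\sum_b\int_0^\tau\delta_b\,dt .
\]
The result follows because $(V-Lm)(1-p_*)\ge0$.
\end{IEEEproof}

\section{Work-conserving scheduling}\label{sec:sched}
Condition \eqref{eq:border} holds with $\delta_b=0$ if the downloads of the fragments on a server are independent or positively correlated.
We prove positive correlation for nonadaptive policies, and an approximate conditional independence under low overlap.

\subsection{Nonadaptive scheduling}
\begin{thm}\label{thm:non}
For any storage scheme with $V\ge Lm$, $L\in\N$, any nonadaptive policy, and any $t>0$,
\[
\E X(t)\ge m\,x_L(t),\qquad \operatorname{Var}X(t)\le mt .
\]
Moreover, for every $A\subseteq[V]$,
\begin{equation}\label{eq:harris}
P\{T_v\le t\text{ for all }v\in A\}\ge\prod_{v\in A}P\{T_v\le t\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Use the Poisson clocks, and insert one extra ring.
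Let $I$ and $I'$ be the sets downloaded without and with it.
Just after the insertion, $I\subseteq I'$ and $|I'\setminus I|\le1$.
At a later ring of $b$, let $v$ be the first fragment of $S_b\setminus I$, if there is one.
If $v\notin I'$, both sets gain $v$.
Otherwise $I$ becomes the old $I'$, and $I'$ gains at most one fragment.
So both relations persist.

Thus the events $\{T_v\le t\}$ are increasing.
Increasing events of a Poisson process are positively correlated~\cite[Theorem 20.4]{LP}, which gives \eqref{eq:harris}.
The Poincar\'e inequality~\cite[Theorem 18.7]{LP} bounds a variance by the mean squared effect of one extra point, integrated against the intensity.
Here the effect on $X(t)$ is at most one, and the total intensity up to time $t$ is $mt$.

Finally, let $\pi_{bv}(t)$ be the probability that $b$ works on $v$ at time $t$.
Then $z_v(t)=P\{T_v\le t\}\le1-e^{-t}$.
A server can work on a member of $A$ only if some member remains.
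Hence \eqref{eq:harris} gives \eqref{eq:border} with $\delta_b=0$, and Theorem~\ref{thm:ext} applies.
\end{IEEEproof}

\subsection{Adaptive scheduling}
An adaptive policy can violate \eqref{eq:harris}, by protecting one fragment once another has been downloaded.
Under low overlap, revealing a small amount of information about the entire download removes most of this dependence.

\begin{lem}\label{lem:pin}
Fix $d,n\in\N$, and consider a sequence of schemes with low overlap.
Let $(Y_v:v\in[V])$ be random variables with at most $n$ values each, and let $Z$ take finitely many values.
There are sets $W\subseteq[V]$ with $|W|=o(V)$ such that
\[
\sum_{b:|S_b|\le d}\ \sum_{v\in S_b}\mathsf I\big(Y_v;Y_{S_b\setminus\{v\}}\mid Z,Y_W\big)=o(RV).
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:pin}.
\end{IEEEproof}

\begin{thm}\label{thm:ada}
Fix $L\in\N$ and $\tau>0$.
For any sequence of low-overlap schemes with $m\to\infty$ and $V=\lceil Lm\rceil$, and any adaptive policies,
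$\E\big(x_L(\tau)-X(\tau)/m\big)_+\to0$.
\end{thm}
\begin{IEEEproof}
Fix $\eps\in(0,1)$.
Call $b$ \emph{light} if $|S_b|\le d\triangleq\lceil1/\eps\rceil$.
At most $\eps RV$ servers are not light.

\emph{Step 1: conditional independence.}
Apply Lemma~\ref{lem:pin} to $Y_v=(\ind{T_v\le i\eps}:0\le i\le\tau/\eps)$ and $Z=X(\tau)$.
Let $\cG$ be the $\sigma$-field generated by $(Z,Y_W)$.
It has $e^{o(m)}$ atoms.
Given $\cG$, let $\eta_b$ be the total variation distance between the law of $Y_{S_b}$ and the product of its marginals.
By Pinsker's inequality and the chain rule, $2\E\eta_b^2$ is at most the inner sum in Lemma~\ref{lem:pin}.
Since $RV=O(B)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\sum_{b\text{ light}}\E\eta_b=o(B).
\end{equation}

\emph{Step 2: conditioning barely changes the dynamics.}
Let $M_v(t)=\ind{T_v\le t}-\int_0^tr_v$ and $e_v(t)=\E[M_v(t)\mid\cG]$.
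For fixed signs $s_v\in\{\pm1\}$ and $\beta\in(0,1]$, the process
\[
\exp\sum_v\Big[\beta s_v\ind{T_v\le t}-(e^{\beta s_v}-1)\int_0^tr_v\Big]
\]
is a martingale of mean one.
As $\sum_vr_v\le m$, it follows that $\E\exp(\beta\sum_vs_vM_v(t))\le e^{\beta^2m\tau}$ for $t\le\tau$.
Each atom of $\cG$ determines one vector of signs of the $e_v(t)$.
Bounding the mean of the maximum over these $e^{o(m)}$ vectors by exponential moments, we get $\sum_v\E|e_v(t)|\le o(m)/\beta+\beta m\tau$.
Since $\beta$ is arbitrary,
\begin{equation}\label{eq:drift}
\sup_{t\le\tau}\sum_v\E|e_v(t)|=o(m).
\end{equation}

\emph{Step 3: applying Theorem~\ref{thm:ext} on each atom.}
Put
\[
\hat z_v(t)\triangleq\int_0^t\E[r_v\mid\cG]=P\{T_v\le t\mid\cG\}-e_v(t).
\]
While $\hat z_v(t)<1-\eps$, let $\pi_{bv}(t)$ be the conditional probability that $b$ works on $v$ at time $t$.
Afterwards, let $\pi_{bv}(t)=0$.
Then $z_v=\min\{\hat z_v,1-\eps\}$.
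Write $t^-=\eps\lfloor t/\eps\rfloor$.
As $\hat z_v$ is $1$-Lipschitz, $P\{T_v\le t^-\mid\cG\}\ge z_v(t)-\eps-|e_v(t^-)|$.
For light $b$ and $A\subseteq S_b$,
\[
\sum_{v\in A}\pi_{bv}(t)\le1-\prod_{v\in A}P\{T_v\le t^-\mid\cG\}+\eta_b .
\]
So \eqref{eq:border} holds with $\delta_b(t)=\eta_b+\sum_{v\in S_b}(\eps+|e_v(t^-)|)$ for light servers, and with $\delta_b=1$ for the others.
Since $X(\tau)$ is $\cG$-measurable, we also have $\sum_vy_v(\tau)\le X(\tau)+\sum_v|e_v(\tau)|+\eps V$.
Theorem~\ref{thm:ext}, \eqref{eq:tv}, and \eqref{eq:drift} now give
\[
\E\big(m\,x_L(\tau)-X(\tau)\big)_+\le\eps V(2\tau+1)+o(m).
\]
Letting $\eps\to0$ completes the proof.
\end{IEEEproof}

\subsection{Lower bounds on the deficit and the latency}
\begin{thm}\label{thm:conv}
Consider completely utilizing schemes with $m\to\infty$ and $K\ge L$ for a fixed $L\in\N$.
Suppose that the policies are nonadaptive, or that the schemes have low overlap.
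Then
\[
\liminf\Delta\ge\Delta_L,\qquad\liminf\Lambda\ge\Lambda_L .
\]
Consequently $\Delta\ge\Delta_K-o(1)$ and $\Lambda\ge\Lambda_K-o(1)$, however $K$ varies.
\end{thm}
\begin{IEEEproof}
Reset the time to zero when $\lceil Lm\rceil$ fragments remain.
Given the past, Theorem~\ref{thm:non} or Theorem~\ref{thm:ada} applies to the remaining fragments.
These theorems hold along every sequence of instances, and hence uniformly in the past.
So $(x_L(t)-X(t)/m)_+\to0$ in probability for each $t$.
Both functions are nonincreasing, and $x_L$ is continuous and vanishes at infinity.
Thus the convergence is uniform in $t$.

\emph{Deficit.}
Let $\bar a(t)=\int_t^\infty a$.
The martingale $(X(0)-X(t))/m-\int_0^ta$ has terminal variance $X(0)/m^2\to0$.
By Doob's inequality, $\sup_t|\bar a(t)-X(t)/m|\to0$ in probability.
Since $a$ is nonincreasing, $\inf_{t\ge0}[\beta t+\bar a(t)]=\int_0^\infty\min\{\beta,a\}\,dt$ for $\beta\in(0,1)$.
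Integrating over $\beta$ gives
\[
\int_0^\infty a(1-a)\,dt=2\int_0^1\inf_{t\ge0}\,[\beta t+\bar a(t)]\,d\beta-\bar a(0).
\]
The same identity, with $1-f_L'$ in place of $a$ and $x_L$ in place of $\bar a$, evaluates $\Delta_L$.
In probability, $\bar a(0)\to L=x_L(0)$ and $\sup_t(x_L-\bar a)_+\to0$.
The left side is nonnegative, so its mean is at least $\Delta_L-o(1)$.
The period before the reset only adds to $\Delta$.

\emph{Latency.}
The mean time before the reset is at least $K-L-1/m$.
When $j$ fragments remain, the download intensity is at most $j$.
Fix $\tau>0$.
It follows that the conditional mean of the time still needed at $\tau$ is at least $H_{X(\tau)}$, which is at least $\ln X(\tau)+\gamma$.
It also follows that $X(\tau)$ stochastically dominates a binomial variable with parameters $\lceil Lm\rceil$ and $e^{-\tau}$.
So $\mathcal E=\{X(\tau)\ge e^{-\tau}m/2\}$ has probability $1-O(1/m)$, and
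\[
\Lambda\ge\tau-L+\E\big[\mathbf 1_{\mathcal E}\ln(X(\tau)/m)\big]-o(1)\ge\tau-L+\ln x_L(\tau)-o(1).
\]
As $\tau\to\infty$, we have $e^\tau x_L(\tau)=\sum_{k<L}e^{\tau-f_k(\tau)}\to\sum_{k<L}e^k=e^{L+\Lambda_L}$.

For the last assertion, pass to subsequences along which $K$ is constant or tends to infinity.
\end{IEEEproof}

\section{Placement schemes that meet the bounds}\label{sec:place}

\subsection{Scheduling in a common order}
Suppose that all servers follow one order on $[V]$.
Using the variables $\xi_v$, we can then compute the download one fragment at a time.
Let $F_b$ be the time at which $b$ runs out of fragments that precede $v$.
Then $T_v$ solves $\sum_{b\in\Phi_v}(T_v-F_b)_+=R\xi_v$, and $F_b$ is replaced by $\max\{F_b,T_v\}$ for $b\in\Phi_v$.
We call this operation \emph{filling} $\Phi_v$ with the amount $R\xi_v$.
Filling with the amount zero changes nothing.

\begin{lem}\label{lem:fill}
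Let $\mathcal F(F,h)$ be the result of filling a given set with the amount $h\ge0$.
Then
$\|\mathcal F(F,h)-\mathcal F(F',h')\|_1\le\|F-F'\|_1+|h-h'|$.
\end{lem}
\begin{IEEEproof}
The map $\mathcal F$ is nondecreasing in $F$ and $h$, and it raises the sum of the coordinates by $h$.
Both vectors lie between $\mathcal F(F\wedge F',h\wedge h')$ and $\mathcal F(F\vee F',h\vee h')$, whose sums differ by the stated bound.
\end{IEEEproof}

Now consider $nr$ servers and $L$ layers, each a partition of the servers into $n$ blocks of size $r$.
Assume that blocks of different layers share at most $\lambda$ servers.
Start from a deterministic vector $F^0$ with mean $\bar F$ and width $w=\max_bF^0_b-\min_bF^0_b$.
Obtain $F^k$ from $F^{k-1}$ by filling each block $v$ of layer $k$ with the amount $r\xi_v$.
Let $G_F(t)$ be the fraction of the coordinates of a vector $F$ that are at most $t$.
Write $G=G_{F^0}$, let $G_v$ be the same fraction for $F^0$ within block $v$, and put
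\[
\epsilon_k(t)\triangleq\frac1n\sum_{v\text{ in layer }k}|G_v(t)-G(t)| .
\]

\begin{lem}\label{lem:comp}
There are functions $\beta_k\ge0$, depending only on $G$ and $k$, such that $\sum_k\beta_k\le1$ and
\[
\E\int_\R\big|G_{F^L}(t)-f_L'(t-\bar F)\big|\,dt\le
\sum_{k=1}^L\int_\R\beta_k\epsilon_k\,dt+2f_L(w)+(w+L+2)\Big(L\sqrt{\tfrac{L\lambda}r}+\sqrt{\tfrac Ln}\Big).
\]
\end{lem}
\begin{IEEEproof}
Put $U_k(t)=f_k(\int_{-\infty}^tG)$ and $P_k=\prod_{i=0}^{k-1}(1-e^{-U_i})$, and let $\beta_k=P_{k-1}-P_k$.
Then $U_k'=GP_k$ and $U_k(t)\ge t-\bar F-k$.
For $v$ in layer $k$, define $\tilde T_v$ by $U_{k-1}(\tilde T_v)=\xi_v$.
These variables are independent, with $P\{\tilde T_v>t\}=e^{-U_{k-1}(t)}$ and $\E\tilde T_v\le\bar F+k$.
Let $\tilde F_b^k$ be the maximum of $F_b^0$ and the $\tilde T_v$ of the blocks containing $b$ in the first $k$ layers.

For $v$ in layer $k$, let $\tilde G_v(t)$ be the fraction of its servers with $\tilde F_b^{k-1}\le t$.
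Then $\tilde F^k$ arises from $\tilde F^{k-1}$ by filling with the amounts $r\tilde\xi_v$, where
\[
\tilde\xi_v=\int\ind{t<\tilde T_v}\tilde G_v\,dt,\qquad\text{while}\qquad
\xi_v=\int\ind{t<\tilde T_v}GP_{k-1}\,dt .
\]
The variable $\tilde G_v(t)$ is independent of $\tilde T_v$, has mean $G_vP_{k-1}$, and vanishes for $t<\min F^0$.
Its variance is at most $L\lambda/r$, because each server of $v$ shares an earlier block with at most $L\lambda$ servers of $v$.
Hence $\E|\xi_v-\tilde\xi_v|\le\int\beta_k|G_v-G|\,dt+(w+L)\sqrt{L\lambda/r}$.
Lemma~\ref{lem:fill} gives
\begin{equation}\label{eq:l1}
\frac{\E\|F^L-\tilde F^L\|_1}{nr}\le\sum_k\int\beta_k\epsilon_k\,dt+(w+L)L\sqrt{L\lambda/r},
\end{equation}
and this also bounds $\E\int|G_{F^L}-G_{\tilde F^L}|\,dt$.

Next, $G_{\tilde F^L}(t)$ has mean $U_L'(t)$.
Its variance is at most $(1-U_L'(t))L/n$, since each server shares a block with at most $Lr$ servers.
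The variance is zero for $t<\min F^0$, and $1-U_L'(t)\le e^{-(t-\max F^0-L)}$ for $t\ge\max F^0$.
So $\E\int|G_{\tilde F^L}-U_L'|\,dt\le(w+L+2)\sqrt{L/n}$.

Finally, $U_L(t)=f_L(t-\bar F)$ for $t\ge\bar F+w$.
Before that time, the derivatives of both functions are nonnegative and integrate to $f_L(w)$.
\end{IEEEproof}

\subsection{Layered storage schemes}
\begin{thm}\label{thm:layer}
Fix $K$.
For any layered schemes with low overlap and $m\to\infty$, serving the layers in a common order gives $\Delta\to\Delta_K$ and $\Lambda\to\Lambda_K$.
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{lem:comp} with $F^0=0$, $L=K$, $n=m$, and $r=R$.
It gives $\E\int_0^\infty|1-a-f_K'|\,dt\to0$, and so $\Delta\to\Delta_K$.

For $v$ in layer $k$, let $\bar F_v$ be the average of $F^{k-1}$ over $\Phi_v$.
It is independent of $\xi_v$, and $T_v\le\bar F_v+\xi_v$.
Thus $P\{T_v>t\}\le e^{-t}\,\E e^{\bar F_v}$.
The average of $\tilde F^{k-1}$ over $\Phi_v$ has mean $\int_0^\infty(1-f_{k-1}')=k-1$ and variance $O(\lambda/R)$.
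By \eqref{eq:l1}, $\bar F_v\to k-1$ in probability when $v$ is chosen uniformly from layer $k$.
Moreover,
\[
\bar F_v\le\sum_{v'\text{ in earlier layers}}\frac{|\Phi_v\cap\Phi_{v'}|}R\,(\bar F_{v'}+\xi_{v'}).
\]
Iterating gives $\bar F_v\le\sum_{v'}c_{v'}\xi_{v'}$, with deterministic $c_{v'}=O(\lambda/R)$ of bounded sum.
So $\E e^{2\bar F_v}$ is bounded uniformly in $v$, and uniform integrability yields
\[
\frac1m\sum_v\E e^{\bar F_v}\to C\triangleq\sum_{k<K}e^k .
\]
For fixed $s$, each $P\{T_v>\ln m+s\}$ is $O(1/m)$.
Hence \eqref{eq:harris} gives $\limsup P\{D_V>\ln m+s\}\le1-\exp(-Ce^{-s})$.
The union bound gives $P\{D_V>\ln m+s\}\le2Ce^{-s}$ for all $s$, once $m$ is large.
Integrating these tail bounds shows that $\limsup(\E D_V-\ln m)$ is at most the Gumbel mean $\ln C+\gamma$.
That is, $\limsup\Lambda\le\Lambda_K$, and Theorem~\ref{thm:conv} gives the reverse inequality.
\end{IEEEproof}

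\begin{rem}
Such schemes exist for all integer sequences $R,m\to\infty$.
Take $K$ independent uniformly random partitions into blocks of size $R$.
For fixed $\eps>0$, some two blocks share at least $\eps R$ servers with probability at most $(Km)^2(e/(\eps m))^{\eps R}\to0$.
\end{rem}

\subsection{Storage schemes from projective planes}
In the scheme of a projective plane of order $q$, the fragments are the points and the servers are the lines.
Thus $B=V=q^2+q+1$, $R=K=q+1$, and $\lambda=1$.
A line with one point removed is almost a layer.
We cannot apply Lemma~\ref{lem:comp} to $q+1$ such layers, since its errors would accumulate.
We therefore reserve only a few lines for the end.
We precede them by a random set of points, which keeps nearly all servers busy until the rest of the file is complete.

\begin{thm}\label{thm:plane}
For any projective planes of order $q\to\infty$, there are common orders of the points for which $\Delta\to\Delta_\infty$ and $\Lambda\to\Lambda_\infty$.
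Consequently, over all adaptive policies on these planes,
\[
\min\mu\,\E D_V=1+\frac{\ln q+\gamma-\ln(e-1)+o(1)}q,\qquad
\max\frac1{BV}\sum_{j=1}^V\E N_j=1-\frac{\Delta_\infty+o(1)}q .
\]
\end{thm}
\begin{IEEEproof}
The lower bounds on $\Delta$ and $\Lambda$ come from Theorem~\ref{thm:conv}.
For the upper bounds, consider any $j$ points, and let $n_b$ be the number of them on line $b$.
Then $\sum_bn_b=jR$ and $\sum_bn_b^2=jR+j(j-1)$.
By the Cauchy--Schwarz inequality, the number $N$ of lines that meet these points satisfies
\begin{equation}\label{eq:expand}
\frac RN\le\frac1j+\frac1R .
\end{equation}

\emph{Step 1: the order.}
Let $L=\lfloor q^{1/6}\rfloor$, $\nu=q^{1/20}$, and $n_0=\lfloor q/\ln q\rfloor$.
Fix a point $o$ and $L$ lines through it, called \emph{axes}.
The \emph{layers} are the axes with $o$ removed.
Call the $q^2$ lines that miss $o$ \emph{ordinary}.
Each layer partitions the ordinary servers into $q$ blocks of size $q$, and blocks of different layers share exactly one server.

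Select each point outside the layers independently with probability $\nu/q$.
For large $q$, any $n_0$ lines other than axes cover at least $n_0(q+1-L)-\binom{n_0}2\ge n_0q/2$ points outside the layers.
By the Chernoff bound, they cover fewer than $n_0\nu/4$ selected points with probability at most $e^{-n_0\nu/16}=o(B^{-n_0})$.
So we can fix a set of at most $2\nu q$ points outside the layers, the \emph{buffer}, of which any $n_0$ such lines cover at least $n_0\nu/4$.
The other points outside the layers form the \emph{bulk}.
Serve the bulk first, then the buffer, and then the layers in a uniformly random order.
The order within each of these sets is fixed arbitrarily.

\emph{Step 2: the servers reach the layers almost together.}
Let $D'$ be the time at which the bulk is complete, and $D''$ the time at which both bulk and buffer are complete.
Suppose that $j$ fragments of an initial segment of the order remain.
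Every server holding one of them works on that segment.
By \eqref{eq:expand}, the wait for the next download from the segment is at most $1/j+1/R$ times a unit exponential variable.
Summing over $j$, and using Minkowski's inequality for the second moment, we get
\begin{equation}\label{eq:crude}
\E D_V=O(q),\qquad\E(D''-D')^2=O(\nu^2),\qquad\E(D_V-D')=O(L).
\end{equation}

Let $\Theta$ be the total server time before $D'$ that is not spent on the bulk.
Since $B\le R^2$, Eq.~\eqref{eq:expand} gives $(B-N)R/N\le B/j$.
Hence $\E\Theta^2=O(B^2\ln^2q)$.
The mean number of buffer fragments downloaded by time $D'$ is at most $\E\Theta/R=O(q\ln q)$.
So this number is below $n_0\nu/4$, except with probability $O(\ln^2q/\nu)$.

Let $F_b$ be the time at which $b$ runs out of bulk and buffer fragments.
Outside the exceptional event, fewer than $n_0+L$ servers have $F_b\le D'$.
In all cases, $\sum_b(D'-F_b)_+\le\Theta$.
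The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:early}
\E\sum_b(D'-F_b)_+\le(n_0+L)\,\E D'+O\big(B\ln^2q/\sqrt\nu\big)=o(q^2).
\end{equation}

\emph{Step 3: the layers.}
Condition on the variables $\xi_v$ of the bulk and buffer.
Apply Lemma~\ref{lem:comp} to the ordinary servers, with $n=r=q$, $\lambda=1$, and $F_b^0=\max\{F_b,D'\}$.
This vector does not depend on the order of the layers, and its width satisfies $w\le D''-D'$.

For a uniformly random ordinary server, the blocks containing it in the different layers are pairwise independent.
So centred functions of different layers are orthogonal.
Bessel's inequality, applied to $b\mapsto\ind{F_b^0\le t}$, gives $\sum_k\epsilon_k(t)^2\le1$.
Under the random order, each $\epsilon_k(t)$ therefore has mean at most $L^{-1/2}$.
It vanishes outside an interval of length $w$.
Also $f_L(w)\le\min\{w,u(w-L)\}\le u(-L/2)+2w^2/L$.
By \eqref{eq:crude}, the bound of Lemma~\ref{lem:comp} has mean
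\[
O\big(\nu L^{-1/2}+u(-L/2)+\nu^2/L+L^{5/2}q^{-1/2}\big)=o(1).
\]

Let $F_b^*$ be the actual time at which $b$ ceases to be useful.
On the ordinary servers, $F^*$ is obtained from $(F_b)$ by filling each block $v$ with the amount $(q+1)\xi_v-h_v$.
Here $h_v$ is the time spent on $v$ by its axis, so that $\sum_vh_v\le LD_V$.
By Lemma~\ref{lem:fill}, \eqref{eq:crude}, and \eqref{eq:early}, we have $\E\|F^*-F^L\|_1=o(q^2)$ on the ordinary servers.

For every server, $|F_b^*-D'|\le(D'-F_b)_++D_V-D'$.
Including the $q+1$ lines through $o$ thus changes $G_{F^*}$, in $L^1(\R)$, by at most
\[
\frac1B\sum_b(D'-F_b)_++\frac{2(q+1)}B(D_V-D'),
\]
whose mean is $o(1)$.
Put $t_0=\bar F+L$, and $a(t)=1$ for $t<0$.
With Lemma~\ref{lem:wave}(c), we obtain
\begin{equation}\label{eq:profile}
\E\int_\R|1-a(t)-p(t-t_0)|\,dt\to0 .
\end{equation}
For each plane, fix an order of the layers for which this mean is at most its average over all orders.

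\emph{Step 4: the objectives.}
Eq.~\eqref{eq:profile} gives $\Delta\to\Delta_\infty$ directly.
For the latency, fix $\eps\in(0,\frac14)$ and let $J=\lfloor\eps m\rfloor$.
By \eqref{eq:expand}, $\sum_{j\le J}R/N_j\le H_J+\eps$.
For $j>J$ and large $q$, it gives $N_j/B\ge j/(R+j)\ge\eps(1-\eps)$.
Choose a Lipschitz function with $0\le\phi(a)\le1-a$, equal to $1-a$ for $a\ge\eps(1-\eps)$ and to zero for $a\le\eps(1-2\eps)$.
Then $R/N_j=1/m+\phi(N_j/B)R/N_j$ for $j>J$.
By \eqref{eq:sojourn} and \eqref{eq:profile},
\[
\E D_V\le H_J+\eps+\frac{V-J}m+\int_\R\phi(1-p(s))\,ds+o(1).
\]
By Lemma~\ref{lem:wave}(b), the integrand vanishes for $s\ge s_\eps\triangleq-\ln\big((e-1)\eps(1-2\eps)\big)$.
So the integral is at most $u(s_\eps)$, and $\limsup\Lambda\le\ln\eps+u(s_\eps)$.
This tends to $-\ln(e-1)$ as $\eps\to0$.
\end{IEEEproof}

\section{Numerical comparison}\label{sec:num}
Table~\ref{tab:const} lists rounded values of the constants in \eqref{eq:const}, with $\Delta_K$ obtained by quadrature.
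No proof depends on these values.
\begin{table}[h]
\centering
\caption{Limiting deficit and excess latency}\label{tab:const}
\begin{tabular}{c|cccc|c}
\hline
$K$&$1$&$2$&$3$&$\infty$&Bound from \cite{JBSP}\\\hline
$\Delta_K$&$0.50$&$0.64$&$0.68$&$0.71$&$0.50$\\
$\Lambda_K$&$-1.00$&$-0.69$&$-0.59$&$-0.54$&$-1.00$\\\hline
\end{tabular}
\end{table}

The simulations in~\cite{JBSP} use a plane of order $11$ with $\mu=10^{-5}$.
The inequality $N_j\le\min\{B,jR\}$ bounds the mean download time from below by about $116895$.
The best reported policy, adaptive harmonic ranking, achieves $120886$.
Setting $\Lambda=\Lambda_\infty$ gives $120344$.
This suggests that most of the observed gap is due to the bound.
The comparison is only indicative, since we have no explicit error estimate at $q=11$.

\section{Conclusion}\label{sec:conc}
\subsection{Summary}
The iterates of $w-1+e^{-w}$ bound the mean progress of every nonadaptive download.
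As $m\to\infty$, the resulting bounds on latency and useful servers extend to adaptive policies under low overlap.
They are attained by layered schemes of low overlap for fixed $K$, and by projective planes.
Hence no nonadaptive system, and no low-overlap system, with the parameters of a projective plane improves on its limiting deficit or excess latency.

\subsection{Discussion and further directions}
We have not determined the optimum when adaptive scheduling is combined with overlaps of order $R$, as in the cyclic shift scheme of~\cite{JBSP}.
For the parameters of a projective plane, our results place the unrestricted optimal deficit asymptotically between $9/16$ and $\Delta_\infty$.
We conjecture that $\Delta_\infty$ is the correct value.

Our constructions do not cover every joint growth of $K$, $R$, and $m$.
The schedule in Theorem~\ref{thm:plane} was chosen for ease of proof, and needs very large $q$ to be effective.
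It would be useful to know whether harmonic ranking attains the same limits.

\appendices
\section{Proof of Lemma~\ref{lem:wave}}\label{app:wave}
The function $f$ is convex, nondecreasing, and $1$-Lipschitz, and $f(w)\ge w-1$.
So $u_k(s)\triangleq f_k(s+k)$ is convex and nondecreasing in $s$, and nondecreasing in $k$.
For $s+k\ge0$, we have $u_{k+1}(s)-u_k(s)\le e^{-s-k-1}$.
The limit $u$ is therefore finite and convex, with $u(s)\ge s$, $u(s)-s\to0$ at $+\infty$, and $u(s-1)=f(u(s))$.
It is positive because $u(s)=f_k(u(s+k))$.
Its limit at $-\infty$ is a fixed point of $f$, and hence zero.

The one-sided derivatives satisfy $u'_\pm(s)=u'_\pm(s+k)\prod_{j=1}^k\zeta(s+j)$, and $u'_\pm(s+k)\to1$.
Thus
\begin{equation}\label{eq:prod}
p(s)=\prod_{j\ge1}\zeta(s+j).
\end{equation}
Since $1-\zeta(s)\le e^{-s}$, the logarithm of this product can be differentiated term by term.
This gives the smoothness of $u$, and parts (a) and (b).

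By convexity, $u_k'\to p$ pointwise.
For $k\ge1$, the integrals of $u_k'$ over $(-\infty,-A]$ and of $1-u_k'$ over $[A,\infty)$ are at most $u(-A)$ and $u(A)-A$.
Both bounds vanish as $A\to\infty$, which proves (c).

For (d), let $\psi(w)=\ln\sinh(w/2)$, a concave increasing bijection from $(0,\infty)$ to $\R$.
We first show that the increasing function $\chi=\psi\circ f\circ\psi^{-1}$ is concave.
With $y=e^{-w}$,
\[
\chi'(\psi(w))=\frac{(1-y)^2}{1+y}\coth\frac{f(w)}2,\qquad
\frac d{dw}\ln\chi'(\psi(w))=(1-y)\Big(\frac1h-\frac1{\sinh f(w)}\Big),
\]
where $h=c\,(1-y^2)$ and $c=\frac{1-y}{y(3+y)}$.
It suffices to prove $h\ge\sinh f$.
Differentiation gives $dh/dw=(1-y)(1+\beta c)$, with $\beta=\frac{3-y}{3+y}$.
Now
\[
\frac{2\beta}c=\frac{2y(3-y)}{1-y}\ge6y\ge\frac{12y}{(3+y)^2}=1-\beta^2,
\]
so $(1+\beta c)^2\ge1+c^2\ge1+h^2$.
Hence $\frac d{dw}\operatorname{arsinh}h\ge1-y=f'(w)$.
Both $h$ and $f$ vanish at $w=0$, so $h\ge\sinh f$.

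It follows that $\psi\circ f_k=\chi\circ\dots\circ\chi\circ\psi$ is concave on $(0,\infty)$.
Passing to the limit, $\psi\circ u$ is concave.
As $u$ is convex, both
\[
\frac{1-\zeta}{\zeta^2}=\frac1{4\sinh^2(u/2)}\qquad\text{and}\qquad\frac1\zeta=\frac{e^{u/2}}{2\sinh(u/2)}
\]
are log-convex.
Finally, \eqref{eq:prod} and $\zeta'=(1-\zeta)p$ give
\[
\rho(s)=\sum_{j\ge1}\frac{1-\zeta(s+j)}{\zeta(s+j)^2}\prod_{i=1}^{j-1}\frac1{\zeta(s+i)} .
\]
Products and convergent sums of log-convex functions are log-convex, which proves (d).

\section{Proof of Lemma~\ref{lem:pin}}\label{app:pin}
Let $\varrho=(\lambda/R)^{1/(2d)}$, so that $\varrho\to0$.
Choose $W$ to minimize
\[
\sum_v\mathsf H(Y_v\mid Z,Y_W)+|W|/\sqrt\varrho .
\]
Comparison with the empty set gives $|W|\le\sqrt\varrho\,V\ln n$.
Let $W'$ contain each fragment independently with probability $\varrho$.
Comparing $W$ with $W\cup W'$ for each value of $W'$, and averaging, we get
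\begin{equation}\label{eq:sprinkle}
\sum_v\E_{W'}\,\mathsf I(Y_v;Y_{W'}\mid Z,Y_W)\le\sqrt\varrho\,V .
\end{equation}

Fix $\delta>0$.
Call a pair $(v,b)$ in the sum of the lemma \emph{bad} if its term exceeds $\delta$.
Suppose that $v$ belongs to at least $\delta R$ bad pairs.
The corresponding sets $S_b\setminus\{v\}$ are nonempty, and each meets at most $d\lambda$ of them, itself included.
So at least $\delta R/(d\lambda)$ of them are pairwise disjoint.
These lie inside $W'$ independently, each with probability at least $\varrho^d$.
Since $\varrho^d\delta R/(d\lambda)\to\infty$, at least one lies inside $W'$ with probability at least $\frac12$, far enough along the sequence.
Then $v$ contributes at least $\delta/2$ to \eqref{eq:sprinkle}.

Hence there are only $o(V)$ such fragments, and at most $(\delta+o(1))RV$ bad pairs.
Every term is at most $\ln n$, so the sum in the lemma is at most $(\delta+\delta\ln n+o(1))RV$.
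The set $W$ does not depend on $\delta$, and letting $\delta\to0$ proves the lemma.

\begin{thebibliography}{99}
\bibitem{JBSP} R.~Jinan, A.~Badita, P.~Sarvepalli, and P.~Parag, ``Latency optimal storage and scheduling of replicated fragments for memory-constrained servers,'' arXiv:2010.01589, 2020.
\bibitem{JLS} G.~Joshi, Y.~Liu, and E.~Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, 2014.
\bibitem{BPC} A.~Badita, P.~Parag, and J.-F.~Chamberland, ``Latency analysis for distributed coded storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, 2019.
\bibitem{AG} M.~Mohammadi Amiri and D.~G\"und\"uz, ``Computation scheduling for distributed machine learning with straggling workers,'' arXiv:1810.09992, 2018.
\bibitem{FMMM} J.~Feldman, A.~Mehta, V.~Mirrokni, and S.~Muthukrishnan, ``Online stochastic matching: Beating $1-1/e$,'' in \emph{Proc. FOCS}, 2009.
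\bibitem{MJ} A.~Mastin and P.~Jaillet, ``Greedy online bipartite matching on random graphs,'' arXiv:1307.2536, 2013.
\bibitem{NPS} N.~Noiry, V.~Perchet, and F.~Sentenac, ``Online matching in sparse random graphs: Non-asymptotic performances of greedy algorithm,'' arXiv:2107.00995, 2021.
\bibitem{XT} W.~Xu and A.~K.~Tang, ``A generalized coupon collector problem,'' arXiv:1010.5608, 2010.
\bibitem{BK} A.~Z.~Broder and A.~R.~Karlin, ``Multilevel adaptive hashing,'' in \emph{Proc. SODA}, 1990.
\bibitem{Voc} B.~V\"ocking, ``How asymmetry helps load balancing,'' \emph{J. ACM}, vol.~50, no.~4, 2003.
\bibitem{KHK} Y.~Kanizo, D.~Hay, and I.~Keslassy, ``Optimal fast hashing,'' in \emph{Proc. INFOCOM}, 2009.
\bibitem{FKK} M.~Farach-Colton, A.~Krapivin, and W.~Kuszmaul, ``Optimal bounds for open addressing without reordering,'' arXiv:2501.02305, 2025.
\bibitem{Bor} K.~C.~Border, ``Implementation of reduced form auctions: A geometric approach,'' \emph{Econometrica}, vol.~59, no.~4, 1991.
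\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow, ``Product-state approximations to quantum ground states,'' in \emph{Proc. STOC}, 2013.
\bibitem{CT} M.~G.~Crandall and L.~Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol.~78, no.~3, 1980.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}
\end{document}
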